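# A Lower Bound for Online Bin-by-Bin Approximation of the Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Cohen, Katzir and Raz for the Generalized Assignment Problem (GAP) reads the bins in a given order and selects items for each bin before it reads the next. With an exact knapsack subroutine its approximation ratio is 2. We prove that every algorithm of this kind has ratio at least $50/29>1.724$ when the order is adversarial, even with randomization and unlimited time. The best bound previously known to us is $e/(e-1)\approx1.582$, inherited from online matching. Our instances have bin-independent profits and two item sizes per bin, namely 1 and the full capacity. For this restricted class we also give a randomized algorithm with ratio $1.8$. Finally, we show that $e/(e-1)$ is unattainable even with unit profits and capacities at most 2.

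**Keywords:** Generalized Assignment Problem, online algorithms, lower bounds.

## 1 Introduction

This paper concerns GAP in its profit-maximizing form.

**Instance:** $N$ items and $M$ bins $C_1,\dots,C_M$. Bin $C_j$ has capacity $c(j)$, and item $i$ has size $s(i,j)$ and profit $p(i,j)$ in it.

**Objective:** Assign each item to at most one bin, respecting the capacities, so as to maximize the total profit. The maximum is denoted by OPT.

A 2-approximation for GAP follows from [17, 4]. The ratio was improved to $\frac{e}{e-1}+\epsilon$ in [12], and to slightly less than $\frac e{e-1}$ in [10]. These algorithms solve a linear program over all the bins. Cohen, Katzir and Raz [5] showed that ratio $1+\alpha$ needs only one call per bin to an $\alpha$-approximate knapsack algorithm, and that this call needs no information about later bins. We ask how far their ratio can be improved while keeping the latter property.

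A *bin-by-bin algorithm* is shown the bins in the order $C_1,C_2,\dots$. When it is shown $C_j$, with its capacity, sizes and profits, it selects a set of items that fits in $C_j$. An item may be selected several times, and it finally goes to the most profitable bin that selected it. The instance, including the order, is fixed before the algorithm tosses any coins. The algorithm has *ratio* $r$ if its expected profit is always at least $\mathrm{OPT}/r$. Its time and memory are unrestricted.

When each bin holds one item, this is edge-weighted online matching with free disposal [11]. The unweighted case gives lower bounds of 2 for deterministic algorithms and $\frac e{e-1}$ for randomized ones [15]. Ratio $\frac e{e-1}$ is attained for matching when profits do not depend on the bin [2]. For general profits, ratio 2 was first beaten in [8], and ratio $5/3$ was recently obtained in [9].

Stronger lower bounds are known in related models. If bins may have arbitrary families of feasible sets, no polynomial-time algorithm beats 2 unless $NP=RP$ [14]. For online budgeted allocation, where the budgets are on the offline side, the attainable fraction of OPT is below $1-1/e$ by at least a constant of order $10^{-4}$ [16]. Knapsack constraints are also known to make the secretary problem strictly harder [3, 13]. We know of no earlier bound above $\frac e{e-1}$ for randomized bin-by-bin algorithms for GAP.

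Call an instance *two-size* if $p(i,j)=p_i$ for all $j$, the capacities are integers, and every item that fits in $C_j$ has size either 1 or $c(j)$ there. Such knapsacks were studied in the secretary setting in [1]. We prove three results.

- No bin-by-bin algorithm has ratio below $50/29$, even on two-size instances (Theorem 2.1). Since $50/29>5/3$, it follows from [9] that knapsack bins are strictly harder than edge-weighted matching.
- The best ratio exceeds $\frac e{e-1}$ even on two-size instances with unit profits and capacities at most 2 (Theorem 3.1).
- Ratio $9/5$ is attainable on two-size instances (Theorem 4.1). Thus the first bound is within 5% of the truth for this class.

Sections 2, 3 and 4 prove these results in turn, and Section 5 discusses extensions.

## 2 The new lower bound

In a two-size instance, an algorithm earns the total profit of the items that it selects at least once. We call an item *free* if it has not yet been selected.

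**Theorem 2.1.** *For every randomized bin-by-bin algorithm there is a two-size instance on which its expected profit is at most $0.58\cdot\mathrm{OPT}$.*

We use Yao's principle [18]: it suffices to give a distribution on instances with a common value of OPT, against which every deterministic algorithm earns at most $0.58\cdot\mathrm{OPT}$ in expectation.

Our starting point is the triangular instance of [15]. There, each bin accepts any one *active* item. A random active item is then *retired*, meaning that it fits in no later bin. We stop this process early and move the remaining items to a *pool*. The process then restarts with new, much more profitable items, and each bin offers a random sample of the pool as an alternative to an active item. Taking the sample uses up the bin, even if most of the sample has been selected before. Each generation of items thus makes it expensive to collect what is left of the earlier ones.

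Let $f=0.56$, $L=\ln(1/f)=0.5798\ldots$ and $\tau=0.104/(L-0.336)=0.426\ldots$. Define

$$b(u)=\frac{20}{3}\cdot\frac{1-\tau/u}{1-\tau}\qquad (f\le u\le1).$$

This function is increasing and satisfies $0<b(u)\le 20/3<7$. The value of $\tau$ is chosen so that

$$\int_f^1 b(u)\,du=4f. \tag{1}$$

**Construction 1.** *Let $\rho$ be a large integer, $\Lambda=\rho^3$ and $K=\rho^4$. For $k=1,\dots,K$, generation $k$ consists of $n_k=25\rho^{2(K-k+1)}$ items of profit $1/n_k$ each. Every bin has capacity $N=\sum_k n_k$. The pool is initially empty. For $k=1,\dots,K$, perform the following stage.*

1. *Make the items of generation $k$ active.*
2. *While the number of active items is $un_k$ with $u>f$:*
   - *Draw a sample $Q$ that contains each pool item independently with probability $b(u)/(\Lambda n_k)$.*
   - *Present a bin in which active items have size $N$, items of $Q$ have size 1, and no other item fits.*
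   - *Toss a coin. With probability $4/5$, retire one uniformly random active item. With probability $1/5$, retire all of $Q$, removing it from the pool.*
3. *Move the remaining $fn_k$ active items to the pool.*

*After stage $K$, present a last bin in which the pool items have size 1 and no other item fits.* ■

Each retired item can be packed in the bin that preceded its retirement, and all other items can be packed in the last bin. Hence $\mathrm{OPT}=K$.

The number of bins is finite almost surely. Knowing it in advance would not help the algorithm, since the instances can be padded with useless bins up to a length that is exceeded with negligible probability.

In the analysis, $z\Lambda$ denotes the total profit of the free pool items, and each unit of this profit is valued at some $\lambda\in[0,1]$. The gain of a stage will be bounded in terms of

$$H(z,\lambda)=\lambda f(1-z)+\frac54\int_f^1\max\Big\{1-\frac{\lambda f}{u},\ \Big(1-\frac{4\lambda}5\Big)z\,b(u)\Big\}\,du .$$

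The algorithm can influence $z$, so we let $\lambda$ depend on $z$.

**Lemma 2.1.** *There is a 28-Lipschitz function $\lambda:[0,\infty)\to[0,1]$ such that $H(z,\lambda(z))\le0.5796$ for every $z\ge0$.*

*Proof:* The function

$$\zeta(\lambda)=0.15\cdot\frac{1-0.56\lambda}{1-0.8\lambda}$$

maps $[0,1]$ onto $[0.15,0.33]$, and its derivative is at least $0.036>1/28$. Let $\lambda(z)$ be its inverse, extended by 0 for $z<0.15$ and by 1 for $z>0.33$.

If the first term of the maximum dominates on all of $[f,1]$, then $H$ equals

$$H_1=0.55+\lambda f\,(1-1.25L-z).$$

If the second term dominates on all of $[f,1]$, then by Eq. 1, $H$ equals

$$H_2=f\,\big(\lambda+5(1-\lambda)z\big).$$

Suppose that $z=\zeta(\lambda)$. The two terms are affine functions of $1/u$ that agree at $u=1$. One of them therefore dominates throughout, and it suffices to bound $H_1$ and $H_2$.

For $H_1$, note that $1-1.25L<0.276$. After multiplication by $1-0.8\lambda$, the inequality $\lambda(0.276-z)\le0.052$ becomes

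$$0.1368\lambda^2-0.1676\lambda+0.052\ge0 .$$

This holds because the discriminant is negative. Hence $H_1\le0.55+0.56\cdot0.052<0.5796$.

For $H_2$, put $\nu=1-\lambda$. In the same way, the inequality $\lambda+5\nu z\le1.035$ becomes

$$0.38\nu^2-0.102\nu+0.007\ge0 .$$

The discriminant is again negative, so $H_2\le0.56\cdot1.035=0.5796$.

If $z<0.15$, then $\lambda=0$ and $zb(u)\le1$, so $H=H_1=0.55$. If $z>0.33$, then $\lambda=1$. The second term dominates already at $z=0.33$, since the first vanishes at $u=f$, and it grows with $z$. Thus $H=H_2=0.56$. ■

Now fix a deterministic algorithm. Let $g_k$ be the profit it gains in stage $k$. Let $Z_k$ be the total profit of the free pool items after $k-1$ stages, and let $z_k=Z_k/\Lambda$. The whole pool has profit at most $K$, so $z_k\le\rho$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Claim 2.1.** *Condition on any history up to the start of stage $k$. Then $\mathbb E[(Z_{k+1}-Z_k)^2]=O(\rho^2)$, and for every $\lambda\in[0,1]$,*

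$$\mathbb E\big[g_k+\lambda(Z_{k+1}-Z_k)\big]\le H(z_k,\lambda)+O(\rho^{-1/2}).$$

*Proof:* Write $n=n_k$. Let $T$ be the number of bins in the stage, and let $D$ be the sum of the profits of their samples. For each $u\in\{f+\frac1n,\dots,1\}$, the number of bins presented at this value of $u$ is geometric with mean $5/4$. Hence $\mathbb E[T^2]=O(n^2)$.

Given the coin tosses, the samples can be coupled to lie inside $T$ independent samples of the initial pool, each with inclusion probability $7/(\Lambda n)$. The profit of such a sample has mean and variance at most $7\rho/n$. Therefore

$$\mathbb E[D^2]\le\mathbb E\big[(7\rho T/n)^2+7\rho T/n\big]=O(\rho^2).$$

Since $|Z_{k+1}-Z_k|\le D+1$, the first assertion follows.

During the stage, let $g$ be the gain since it began, $Z$ the profit of the free pool items, and $\varphi$ the fraction of the active items that are free. Consider

$$\Psi=g+\lambda Z+\lambda f\varphi .$$

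Initially $\Psi=\lambda Z_k+\lambda f$, and at the end of step 2, $\Psi=g_k+\lambda Z_{k+1}$. Retiring a uniformly random active item leaves $\varphi$ unchanged in expectation.

Consider one bin, condition on its sample $Q$, and let $Y$ be the profit of the free items in $Q$. Selecting an item that is not free has no effect, so there are two cases.

- The algorithm selects a free active item. Then $g$ rises by $1/n$ and $\varphi$ drops by $1/(un)$. Including the retirement step, the expected change in $\Psi$ is $(1-\lambda f/u)/n-\lambda Y/5$.
- The algorithm selects free items of $Q$ with total profit $Y'\in[0,Y]$. The expected change is $(1-\lambda)Y'-\lambda(Y-Y')/5=(1-4\lambda/5)Y'-\lambda Y/5$.

In both cases the expected change is at most $h(u,nY)/n$, where

$$h(u,y)=\max\{1-\lambda f/u,\ (1-4\lambda/5)y\}-\lambda y/5 .$$

Before $Q$ is drawn, $nY$ has mean $b(u)Z/\Lambda\le7\rho$. Each pool item contributes at most $\rho^{-2}$ to $nY$, so the variance of $nY$ is at most $7/\rho$. Since $h$ is 1-Lipschitz in $y$, the expected change in $\Psi$ at this bin is at most

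$$\frac1n\Big(h\big(u,z_kb(u)\big)+\sqrt{7/\rho}+\frac{7(Z_k-Z)}{\Lambda}\Big).$$

We sum this bound over the bins of the stage, which is legitimate because $\Psi$ is bounded and $\mathbb E[T]$ is finite. The second terms contribute $O(\rho^{-1/2})$. Since $0\le Z_k-Z\le D$, the third terms contribute at most $7\,\mathbb E[TD]/(n\Lambda)$, which is $O(\rho^{-2})$ by the Cauchy–Schwarz inequality.

The first terms contribute $\frac5{4n}\sum_u h(u,z_kb(u))$. The summand is $O(\rho)$-Lipschitz in $u$, and $n\ge\rho^2$. Up to an error of $O(1/\rho)$, this contribution is therefore

$$\frac54\int_f^1h\big(u,z_kb(u)\big)\,du=H(z_k,\lambda)-\lambda f,$$

where the equality uses Eq. 1. Comparing the initial and final values of $\Psi$ proves the claim. ■

*Proof of Theorem 2.1:* Let $\Phi(Z)=\int_0^Z\lambda(x/\Lambda)\,dx$, with $\lambda(\cdot)$ from Lemma 2.1. By the Lipschitz bound,

$$\Phi(Z_{k+1})-\Phi(Z_k)\le\lambda(z_k)(Z_{k+1}-Z_k)+\frac{14}{\Lambda}(Z_{k+1}-Z_k)^2 .$$

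Apply Claim 2.1 with $\lambda=\lambda(z_k)$, and then Lemma 2.1, to obtain

$$\mathbb E\big[g_k+\Phi(Z_{k+1})-\Phi(Z_k)\big]\le0.5796+O(\rho^{-1/2}).$$

Since $\Phi(Z_1)=0$ and $\Phi\ge0$, the expected gain over all the stages is at most $(0.5796+O(\rho^{-1/2}))K$.

It remains to account for the last bin. Stage $k$ has at least $0.44n_k$ bins, and each retires a given pool item with probability at least $b(f)/(5\Lambda n_k)$. A pool item thus survives $t$ stages with probability $e^{-\Omega(t/\Lambda)}$. Summing over the generations, the final pool has expected profit $O(\Lambda)=O(K/\rho)$. For large $\rho$, the algorithm's total expected profit is therefore below $0.58K$. ■

## 3 Unit profits

Construction 1 uses widely different profits and large capacities. Neither is needed for a strict separation from matching.

**Theorem 3.1.** *There is a constant $\delta>0$ such that every randomized bin-by-bin algorithm has expected profit at most $(1-1/e-\delta)\mathrm{OPT}$ on some two-size instance with unit profits and capacities in $\{1,2\}$.*

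We use a group $A$ of $n$ items of size 2 and a group $B$ of $n$ items of size 1, all initially active. There are two kinds of bins. An item that a bin does not admit is given size 3 in that bin.

- An *ordinary* bin of a group admits the active items of that group, and its capacity is the size of one of them. Afterwards, a uniformly random active item of the group is retired.
- A *special* bin has capacity 2. It admits the active items of $A$ and a uniformly random pair $Q$ of active items of $B$. Afterwards, $Q$ is retired with probability $0.05$. Otherwise a uniformly random active item of $A$ is retired.

**Construction 2.** *Let $\epsilon>0$ be a small constant, let $n$ be large in terms of $\epsilon$, and let $m=\lfloor n/e\rfloor$.*

1. *Present ordinary bins until $A$ has $\lfloor m/0.855\rfloor$ active items and $B$ has $\lfloor m/0.9\rfloor$.*
2. *Present $\lfloor\epsilon n\rfloor$ special bins.*
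3. *Present ordinary bins until each group has $m$ active items.*
4. *Present ordinary bins until all items are retired.* ■

*Proof of Theorem 3.1:* As before, all items can be packed, so $\mathrm{OPT}=2n$. Fix a deterministic algorithm and let

$$\Psi=g+m(\varphi_A+\varphi_B),$$

where $g$ is the gain so far and $\varphi_A,\varphi_B$ are the free fractions of the active items in the two groups. Initially $\Psi=2m$. After step 3, $\Psi$ is an upper bound on the final profit.

Consider an ordinary bin whose group has $t>m$ active items. It raises $\Psi$ in expectation by $1-m/t$ if the algorithm selects a free item, and by 0 otherwise. Without step 2, we would thus get the bound

$$2m+2\sum_{t=m+1}^n\Big(1-\frac mt\Big)=2n\Big(1-\frac1e\Big)+O(1). \tag{2}$$

Now consider a special bin, presented when the groups have $t_A$ and $t_B$ active items. If nothing is selected, the change in $\Psi$ has mean zero over the choice of $Q$ and the retirement. Selecting a free item of $A$ adds $1-m/t_A$ to the expected change. Each free item selected from $Q$ adds $1-0.95\,m/t_B$. Both quantities are $0.145+O(\epsilon)$. Both items of $Q$ are free with probability at most $\varphi_B^2$, so the expected increase is at most $0.145(1+\varphi_B^2)+O(\epsilon)$.

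On the other hand, every item retired in step 2 removes one term from the sums in Eq. 2. Per special bin, the expected amount removed is

$$0.95\cdot0.145+0.05\cdot2\cdot0.1+O(\epsilon)=0.14775+O(\epsilon).$$

Relative to Eq. 2, a special bin therefore contributes at most

$$0.145\,\varphi_B^2-0.00275+O(\epsilon)\ \le\ -0.0009+\max\{\varphi_B-0.11,\,0\}+O(\epsilon).$$

Let $\sigma$ be the number of bins of $B$ in step 1 at which no free item is selected. Each of them loses at least $0.1$ relative to Eq. 2. Every other bin of $B$ in step 1 lowers $\varphi_B$ by $1/t$. The retirements in step 1 change $\varphi_B$ by a sum $\xi$ of at most $n$ martingale differences of size $O(1/n)$, so $\mathbb E|\xi|=o(1)$. The sum of $1/t$ over all bins of $B$ in step 1 is $1-\ln(10/9)+o(1)$. Hence, throughout step 2,

$$\varphi_B\le\ln(10/9)+\sigma/m+|\xi|+O(\epsilon).$$

Since $\ln(10/9)<0.11$, the expected profit is at most

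$$2n(1-1/e)-0.1\,\mathbb E[\sigma]+\epsilon n\big(-0.0009+\mathbb E[\sigma]/m+O(\epsilon)\big)+o(n).$$

For a small enough $\epsilon$ and large $n$, this is at most $2n(1-1/e)-0.0008\,\epsilon n$. Yao's principle completes the proof. ■

## 4 A nearly matching algorithm

**Theorem 4.1.** *There is a randomized bin-by-bin algorithm with ratio $9/5$ on two-size instances.*

The algorithm perturbs the profits at random as in [2], and the analysis splits each profit between item and bin as in [7]. The new ingredient is the rule for choosing between the two sizes.

Assume without loss of generality that all profits are positive. Each item $i$ independently draws a number $\pi_i$, which equals $2/3$ with probability $1/3$ and is otherwise uniform on $(1/3,2/3)$. Thus $\mathbb E[\pi_i]=5/9$. We call $p_i\pi_i$ the *price* of $i$ and $p_i(1-\pi_i)$ its *score*. Items are ranked by decreasing score, with ties broken by index.

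Bin $C_j$ has two *modes*. Mode 1 admits the items of size $c(j)$ and has quota 1. Mode 2 admits the items of size 1 and has quota $c(j)$. Every set that fits in $C_j$ is feasible in one of the modes. To *play* a mode is to select the highest-ranked free items that it admits, up to its quota.

For the current bin, a mode $r$, and a set $O$ that is feasible in mode $r$, define:

- $U_r$, the expected total score of the items that mode $r$ would select;
- $G(O)$, the expected total price of the items of $O$ that are free when the bin arrives;
- $\Delta_r(O)$, the expected total price of the items of $O$ that mode $r$ would select.

The expectations are over all the $\pi_i$ and all earlier choices of modes. These numbers therefore depend only on the input read so far.

**Algorithm 1.** *Draw the numbers $\pi_i$. For each bin:*

1. *Choose $x_1,x_2\ge0$ with $x_1+x_2=1$, as a function of the input read so far, such that for both modes $r$ and every $O$ feasible in mode $r$,*
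$$x_1U_1+x_2U_2+x_r\Delta_r(O)\ge G(O). \tag{3}$$
2. *Using a fresh coin, play mode $r$ with probability $x_r$.* ■

The modes played are independent of the $\pi_i$. To show that step 1 is possible, put $\mu(\theta)=\theta+\frac12$ for $\theta\le\frac12$ and $\mu(\theta)=\theta(3-2\theta)$ for $\theta\ge\frac12$. Direct substitution gives

$$\frac{\theta}{\mu(\theta)}+\frac{1-\theta}{\mu(1-\theta)}=1\qquad(0\le\theta\le1). \tag{4}$$

**Lemma 4.1.** *If $O$ is feasible in mode $r$ and $\theta\in[0,1]$, then $U_r+\theta\Delta_r(O)\ge\mu(\theta)G(O)$.*

*Proof:* Since $\Delta_r(O)\le G(O)$, the case $\theta<\frac12$ follows from the case $\theta=\frac12$. Assume therefore that $\theta\ge\frac12$.

Let $\ell$ be the quota of mode $r$. Let $t$ be the $\ell$th highest score of a free admitted item, or 0 if there are fewer than $\ell$ such items. For $i\in O$, let $V_i$ be the score of $i$ if mode $r$ would select it, and $t$ otherwise. Since $|O|\le\ell$, the total score that the mode would select is at least $\sum_{i\in O}V_i$. We may thus treat each $i\in O$ separately.

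Scale so that $p_i=1$. Condition on the earlier modes and on the numbers drawn by all other items. Let $I$ be the set of values of $\pi=\pi_i$ for which $i$ is still free, and let $J\subseteq I$ be the set for which mode $r$ would select it. We must prove that

$$\mathbb E[V_i]+\theta\,\mathbb E[\pi\mathbf 1_J]\ge\mu(\theta)\,\mathbb E[\pi\mathbf 1_I]. \tag{5}$$

Compare the true run with the run that plays the same modes with item $i$ deleted. Let $v$ be the value of $t$ in the latter run. By induction on the bins, every item that is free in that run is free in the true run. Indeed, an item that ranks within the quota in a set also does so in every subset containing it. Hence $V_i\ge t\ge v$.

The two runs coincide as long as $i$ is free, and raising $\pi$ only lowers the rank of $i$. Hence $I$ is a final segment of $(1/3,2/3]$, and $J$ is an initial segment of $I$. Moreover, $1-\pi\le v$ for every $\pi\in I\setminus J$.

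If $J=I$, then Eq. 5 holds, because on $I$ we have

$$V_i+\theta\pi=1-\pi+\theta\pi\ge(\theta+\tfrac12)\pi\ge\mu(\theta)\pi.$$

Otherwise $2/3\in I\setminus J$. Let $a=\inf I$ and $a+d=\inf(I\setminus J)$, so that $v\ge1-a-d$. Since $\pi$ has density 2 on $(1/3,2/3)$,

$$\mathbb E[\pi\mathbf 1_I]=\tfrac23-a^2,\qquad \mathbb E[\pi\mathbf 1_J]=2ad+d^2,\qquad \mathbb E[V_i]\ge1-a-d+d^2 .$$

Minimizing over all real $d$ shows that the left side of Eq. 5 is at least $1-a-\frac{(1-2\theta a)^2}{4(1+\theta)}$. Subtracting the right side and multiplying by $1+\theta$ leaves $Pa^2-a+R$, where

$$P=3\theta-2\theta^3,\qquad R=\tfrac34-\theta-\tfrac23\theta^2+\tfrac43\theta^3 .$$

Write $\theta=0.7+\eta$, with $-0.2\le\eta\le0.3$. On this range,

$$P=1.414+0.06\eta-4.2\eta^2-2\eta^3\ge1.4-5\eta^2>0,$$

$$3R=0.542+0.08\eta+6.4\eta^2+4\eta^3\ge0.542+0.08\eta+5.6\eta^2\ge0.54+4.5\eta^2 .$$

Therefore $4PR\ge1.008+4.8\eta^2-30\eta^4>1$, and so $Pa^2-a+R\ge0$. ■

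**Claim 4.1.** *Step 1 of Algorithm 1 can always be carried out.*

*Proof:* Each constraint of the form (3) defines a closed interval of values $x_1\in[0,1]$. It suffices to show that every two of these intervals intersect. By Lemma 4.1 with $\theta=1$, all constraints of mode $r$ hold at $x_r=1$.

It remains to consider a set $O_1$ of mode 1 and a set $O_2$ of mode 2. By the minimax theorem, it suffices to show that for every $\theta\in[0,1]$, the combination of their constraints with weights $\theta$ and $1-\theta$ can be satisfied. At the better of the two choices $x_1=1$ and $x_2=1$, the left side of this combination equals

$$W=\max\{U_1+\theta\Delta_1(O_1),\ U_2+(1-\theta)\Delta_2(O_2)\}.$$

By Lemma 4.1 and Eq. 4, its right side satisfies

$$\theta G(O_1)+(1-\theta)G(O_2)\le\frac{\theta W}{\mu(\theta)}+\frac{(1-\theta)W}{\mu(1-\theta)}=W. \qquad ■$$

*Proof of Theorem 4.1:* Let $O_j$ be the contents of $C_j$ in an optimal assignment. By Eq. 3, the expected score collected at $C_j$ is at least $G(O_j)-x_r\Delta_r(O_j)$, where $O_j$ is feasible in mode $r$. This is at least the expected total price of the items of $O_j$ that are never selected.

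The algorithm's profit is the total score plus the total price of the items it selects. Its expectation is therefore at least the expected total price of all items in $\bigcup_jO_j$, which is $\frac59\mathrm{OPT}$. ■

Algorithm 1 uses exact expectations, and we make no claim about its running time.

## 5 Conclusions and Extensions

An algorithm that keeps the bin-by-bin structure of [5] cannot have ratio below $50/29$, and so cannot match the LP-based algorithms for GAP. On two-size instances the best randomized ratio lies between $50/29$ and $9/5$. We have not determined its exact value, and our upper bound does not cover general sizes or bin-dependent profits. The lower bounds do not apply to algorithms that reorder the bins or refill earlier bins.

Theorem 2.1 also holds for multiple knapsacks with assignment restrictions (cf. [6]), where each item has one size and one profit and each bin admits a given set of items. To see this, give generation $k$ the size $(N+1)^k$. Give the bins of stage $k$ the capacity $(N+1)^k$, and the last bin the capacity $(N+1)^{K+1}$. If each bin admits the same items as in Construction 1, then its feasible sets are unchanged.

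The proof of Theorem 4.1 uses only that profits are bin-independent and that each bin offers a choice between two cardinality constraints. It therefore applies to every assignment problem of that form.
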